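\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype,cite,float}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F_q}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rh}{\rho_{\mathrm m}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\title{Single-Server Matrix Multiplication over a Fixed Field\\ with Secrecy for Unknown Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

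\begin{abstract}
We show how to outsource the product of two nonuniform $n\times n$ matrices over a fixed finite field $\F$ to one honest-but-curious server with exponentially small maximal correlation. The protocol has one round, always returns the exact product, and uses no knowledge of the input distribution. When the inputs are drawn independently from any two fixed irreducible aperiodic Markov sources of finite order and $n$ is large enough, their maximal correlation with the server's view is at most $q^{-r}$. The user's expected cost is $n^2(r+\log n)^{O((\log\log n)^2)}$, so $n^{2+o(1)}$ operations suffice for a correlation below every inverse polynomial. Low-rank masks were known to give such secrecy for uniform inputs. We prove that for i.i.d.\ entries from any nonuniform, nonconstant distribution over a fixed prime field, additive masks described by $o(n^2)$ bits have maximal correlation $1-o(1)$. Our protocol instead masks the output of a universal source code whose decoder is a polynomial map of degree $O((\log\log n)^2)$. Finally, for i.i.d.\ bounded-integer entries in a large prime field, we show that protocols which decode each entry from a short string cannot substantially improve on sending decoy inputs.
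\end{abstract}

\noindent\textbf{Index Terms}--- Secure outsourcing, matrix multiplication, maximal correlation, universal source coding, Markov sources.

\section{Introduction}
\label{sec:intro}
A user holds $A,B\in\F^{n\times n}$ and wants one untrusted server to do the work of multiplying them. The user should spend little more than the time needed to read the matrices, and the server should gain almost no advantage in guessing any given property of them.

This is possible under hardness assumptions~\cite{BN}, and it is possible unconditionally if the work is divided among servers that do not all collude~\cite{tables}. For one computationally unbounded server, Cohen, D'Oliveira, and Sprintson~\cite{CDS} proposed to measure privacy by maximal correlation~\cite{LEG}. They proved that adding random masks of rank at most $r$ to independent uniform inputs gives maximal correlation at most $q^{-r}$, at a cost of $O(n^2r)$ to the user.

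Data are rarely uniform. For other inputs, the bound in~\cite{CDS} on the server's guessing advantage is $2^{\Delta/2}q^{-r}$, where $\Delta$ is the gap between the collision entropy of the inputs and its maximum. A constant bias in the entries gives $\Delta=\Theta(n^2)$, and the bound then says nothing. Proposition~\ref{prop:additive} shows that the masks really do fail. For biased i.i.d.\ entries over a prime field, the server recovers all but $O(nr)$ entries. Every additive mask with a description of $o(n^2)$ bits fails on these inputs, whatever its rank.

In encryption, the usual remedy is to compress the data first. That remedy is not directly available here, since the product of two compressed matrices has no useful relation to $AB$. We therefore ask whether inputs with a constant amount of redundancy per entry can be protected at nearly quadratic cost, and whether the user has to know their distribution.

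Our main result, Theorem~\ref{thm:main}, answers both questions for Markov sources over a fixed field. One protocol, depending only on $q$, $n$, and $r$, has maximal correlation at most $q^{-r}$ for every pair of independent irreducible aperiodic Markov sources of finite order, once $n$ exceeds a threshold that depends on the sources. This includes all i.i.d.\ sources. The user needs neither the transition probabilities nor the orders. The expected cost is $n^{2+o(1)}$ for $r$ as large as $2^{\sqrt{\log n}}$.

The protocol represents each input as $\phi(w)$, where $\phi$ is a fixed polynomial map of low degree and the seed $w$ has almost full min-entropy. The user masks the seed with a short key. The server treats the key as a vector of unknowns, applies $\phi$ symbolically, and multiplies the results. Theorem~\ref{thm:seed} bounds the cost and leakage of this procedure. The cost grows exponentially with the degree of $\phi$, and the standard way to sample one biased entry to the required precision has degree $\Theta(\log n)$, which is too large. Theorem~\ref{thm:code} supplies a single map of degree $O((\log\log n)^2)$ that serves all the sources above.

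Some restriction on the field is necessary for protocols of this form. Theorem~\ref{thm:converse} considers i.i.d.\ bounded-integer entries in a large prime field, and protocols that decode each entry of the product from $t=o(n)$ bits. Their maximal correlation is $\Omega(t^{-1/2})$, however much computation the user performs.

We know of no earlier single-server protocol with user cost $n^{2+o(1)}$ and negligible maximal correlation even for i.i.d.\ bits of a known, nonzero bias. Our results are asymptotic. The overhead is large at practical sizes, and we do not claim that it is optimal.

\subsection{Related Work}
Short-key encryption of high-entropy messages originates with Russell and Wang~\cite{RW}. The cipher we apply to the seeds, which adds a public random linear image of the key, is an instance of a construction of Dodis and Smith~\cite{DS}. Li and El Gamal~\cite{LEG} related this form of security to maximal correlation. Closest to our approach, Ryabko combined compression, randomization, and short-key ciphers to encrypt nonuniform sources~\cite{Ry1}, including Markov sources with unknown statistics~\cite{Ry2}. Those works concern encryption alone and put no algebraic constraint on the decoder. Our encoder also uses homophonic coding~\cite{Gunther}, two-part universal codes~\cite{Rissanen}, and the midpoint ordering familiar from L\'evy's construction of Brownian motion.

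Restricting a polynomial to a random affine subspace through the input is a standard tool in instance hiding~\cite{BF}. Lovett~\cite{Lovett} showed that polynomials of bounded degree over $\mathbb F_2$ cannot approximate a probability such as $1/3$ arbitrarily well, and~\cite{KS,Zhong} prove corresponding lower bounds for sampling product distributions. We let the degree grow slowly and tune probabilities using the bias $q^{-j}$ of an inner product of length $j$. This is the same bias that determines the secrecy of low-rank factors in~\cite{CDS}. An empirical attack on low-rank masks for real-valued model weights appears in~\cite{Arrow}. For comparison with local computation, recent work bounds the matrix multiplication exponent by $9/4$~\cite{OpenAI,ABZ}, and no algorithm with cost $n^{2+o(1)}$ is known.

\section{Main Results}
\label{sec:results}
The server follows the protocol, has unlimited computing power, and may know the input distribution. Except in Section~\ref{sec:large}, the field is fixed and implied constants may depend on $q$. An operation is a field operation, a bit operation, or the sampling of a uniform field element. All proofs are given in Section~\ref{sec:proofs}.

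\subsection{Limits of Additive Masks}
We evaluate maximal correlation under the actual distribution of the data.

\begin{definition}\label{def:rho}
The maximal correlation $\rh(M;\cT)\ge0$ between data $M$ and an observation $\cT$ is given by
\[
\rh(M;\cT)^2=\sup_f\ \E\bigl[\E[f(M)\mid\cT]^2\bigr],
\]
where $f$ ranges over real functions with $\E f(M)=0$ and $\E f(M)^2\le1$.
\end{definition}

Suppose that $\rh(M;\cT)\le\rho$. Let $p_y$ be the distribution of some function of $M$, and let $p'_y$ be the distribution of the server's guess of it. The guess is correct with probability at most $\sum_y(p_yp'_y+\rho\sqrt{p_yp'_y})\le\max_yp_y+\rho$. Thus, the observation improves on the best prior guess by at most $\rho$, with no factor depending on the entropy of $M$. As in~\cite{CDS}, this protects each function chosen before the observation. It does not make the mutual information small.

Our first result shows that adding a mask directly to a biased input does not give this guarantee.

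\begin{prop}\label{prop:additive}
Let the entries of $A$ be i.i.d.\ with a distribution $P$ on $\F$ that is not a point mass and is not invariant under any nonzero translation. Let $X=A+R$, where $R$ takes values in a fixed set $\cR$ and may depend on $A$. Then $A$ can be estimated from $X$ with $O(1+\log|\cR|)$ wrong entries in expectation, and
\[
\rh(A;X)\ge1-O\Bigl(\frac{1+\log|\cR|}{n^2}\Bigr).
\]
The implied constants depend only on $P$.
\end{prop}

For prime $q$, only the uniform distribution is invariant under a nonzero translation. There are at most $q^{2nr}$ matrices of rank at most $r$, so low-rank masks have maximal correlation $1-O(r/n)$ on these inputs.

\subsection{Masking a Seed}
We move the mask from the matrix to a representation of it.

\begin{definition}\label{def:code}
A \emph{polynomial code} of length $m$ and degree $D$ consists of a decoder $\phi:\F^m\to\F^{n\times n}$, whose entries are polynomials of degree at most $D$, and a randomized encoder that maps every matrix $a$ to a \emph{seed} $w$ with $\phi(w)=a$. A random vector in $\F^m$ is \emph{$\Lambda$-flat} if it takes each value with probability at most $\Lambda q^{-m}$.
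\end{definition}

Algorithm~\ref{alg:seed} turns a polynomial code into a protocol. In it, $z=(z_1,\ldots,z_k)$ is a vector of indeterminates, and $z^\alpha,z^\beta$ range over the $K=\binom{k+D}{D}$ monomials of degree at most $D$. The reply is a function of the uploads, so the server's view is $\cT=(X,Y)$.

\begin{algorithm}[ht]
\caption{Single-server multiplication with masked seeds}
\label{alg:seed}
\textbf{Input:} $A,B$, a polynomial code with decoder $\phi$, and a key length $k$.\\
\textbf{Output:} $AB$.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=3pt]
\item \textbf{Encode.} Using independent coins, encode $A$ and $B$ as seeds $w_A$ and $w_B$.
\item \textbf{Upload.} Draw $G_A,G_B\in\F^{m\times k}$ and secret keys $\kappa_A,\kappa_B\in\F^k$ uniformly and independently. Put $x_A=w_A+G_A\kappa_A$ and $x_B=w_B+G_B\kappa_B$. Send $X=(G_A,x_A)$ and $Y=(G_B,x_B)$.
\item \textbf{Compute.} The server expands $\phi(x_A-G_Az)=\sum_\alpha X_\alpha z^\alpha$ and $\phi(x_B-G_Bz)=\sum_\beta Y_\beta z^\beta$, and returns all products $X_\alpha Y_\beta$.
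\item \textbf{Decode.} Output $\sum_{\alpha,\beta}\kappa_A^\alpha\kappa_B^\beta\,X_\alpha Y_\beta$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:seed}
Algorithm~\ref{alg:seed} always outputs $AB$. After encoding, the user performs $O(mk+n^2K^2)$ field operations, and the server computes $K^2$ matrix products. If the pair $(w_A,w_B)\in\F^{2m}$ is $\Lambda$-flat, then
\begin{equation}\label{eq:seed}
\rh((A,B);\cT)^2\le\Lambda^2q^{5-k}.
\end{equation}
\end{theorem}

\begin{example}\label{ex:quarter}
Let $q=2$, and let all entries of $A$ and $B$ be independent and equal to one with probability $1/4$. Take $\phi(U,V)$ to be the entrywise product of two $n\times n$ matrices. Encode a one as $(1,1)$ and a zero as a uniform choice among the other three pairs. The seeds are then uniform and $D=2$. With $k=2r+5$, the maximal correlation is at most $2^{-r}$ and the expected cost is $O(n^2r^4)$. On the same inputs, a mask of rank $r$ gives maximal correlation $1-O(r/n)$.
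\end{example}

\subsection{Secrecy for Unknown Markov Sources}
Example~\ref{ex:quarter} relies on independent entries and on a known probability with a short binary expansion. We now remove these assumptions. We read a matrix as a sequence of $n^2$ symbols in a fixed public order, for example row by row.

Let $b\ge1$ be an integer and let $L$ be a power of two with
\begin{equation}\label{eq:params}
\max\{q^b,\log_2n\}\le L\le n.
\end{equation}
Split the sequence into blocks $S_0,\ldots,S_N\in\Sigma=\F^b$ and a tail, where $N$ is the largest multiple of $L$ with $(N+1)b\le n^2$. The tail has fewer than $Lb$ symbols.

\begin{definition}\label{def:regular}
A distribution on $\F^{n\times n}$ is \emph{$(b,L)$-regular} if $S_0,\ldots,S_N$ is a time-homogeneous Markov chain on some set $\Sigma_0\subseteq\Sigma$, with transition matrix $W$, and there is a distribution $\pi$ on $\Sigma_0$ such that
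\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item all entries of $\pi$ and all nonzero entries of $W,W^2,\ldots,W^L$ are at least $1/L$;
\item $W^L(s,s')\le(1+n^{-2})\,\pi(s')$ for all $s,s'\in\Sigma_0$.
\end{enumerate}
\end{definition}

The first condition excludes very rare transitions, and the second asks the chain to mix within $L$ steps. One code handles all distributions that satisfy them.

\begin{theorem}\label{thm:code}
For $n,b,L$ satisfying~\eqref{eq:params}, there is a polynomial code of length $n^2L^{O(1)}$ and degree $D=O(\log^2L)$, together with a number $\Lambda_0=q^{L^{O(1)}}$, such that the seed is $\Lambda_0$-flat whenever the input distribution is $(b,L)$-regular. On every input, the encoder uses $n^2L^{O(1)}$ operations in expectation. Each entry of the decoder has an arithmetic formula of size $L^{O(\log L)}$ in which every subformula has degree at most $D$.
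\end{theorem}

By an \emph{irreducible aperiodic Markov source of order $\nu$} we mean a random sequence over $\F$ whose windows of $\nu$ consecutive symbols form a time-homogeneous, irreducible, aperiodic Markov chain on a subset of $\F^\nu$. The initial distribution on that subset is arbitrary. If $b$ and $L$ grow slowly with $n$, every such source eventually becomes regular. This gives our main result.

\begin{theorem}\label{thm:main}
Fix $q$. For all sufficiently large $n$ and every integer $r\ge1$, there is a one-round protocol depending only on $q,n,r$ with the following properties, where $F=(r+\log n)^{O((\log\log n)^2)}$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item On every input, the user obtains $AB$ with at most $n^2F$ operations in expectation. The server performs at most $F$ products of $n\times n$ matrices and $n^2F$ other operations.
\item Fix two irreducible aperiodic Markov sources of any finite orders, and let $P_1,P_2$ be the distributions of their first $n^2$ symbols. There is an $n_0$, depending only on the sources, such that for $n\ge n_0$ and independent $A\sim P_1$ and $B\sim P_2$,
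\[
\rh((A,B);\cT)\le q^{-r}.
\]
The same bound holds whenever $\Pr[A=a,B=a']\le q^rP_1(a)P_2(a')$ for all $a,a'$.
\end{enumerate}
\end{theorem}

For $r=\lceil2^{\sqrt{\log n}}\rceil$, we have $F=n^{o(1)}$. The user's cost is then $n^{2+o(1)}$, and the server's advantage in guessing any fixed function of $(A,B)$ is smaller than every inverse polynomial in $n$. This includes the entries of $AB$ and the empirical symbol frequencies, even though the encoder estimates the source from the data. The last sentence of the theorem covers side information: the bound remains valid after conditioning the inputs on any event of probability at least $q^{-r}$.

\subsection{Limits in Large Prime Fields}
\label{sec:large}
To multiply matrices of small integers exactly, one would embed them in a prime field with $q>n$. The degree of our code grows linearly with $q$, so Theorem~\ref{thm:main} does not cover this case. We show that no protocol with the same kind of decoding does.

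\begin{definition}\label{def:entrywise}
Consider a one-round protocol that always returns $AB$, and in which the uploads $X$ and $Y$ are computed from $A$ and $B$, respectively, with independent coins. It has \emph{entrywise decoding from $t$ bits} if for each $i,j$ there is a string $Z_{ij}\in\{0,1\}^t$ such that
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item $Z_{ij}$ is a function of $X$, $B$, and the coins used for $B$;
\item $(AB)_{ij}$ is a function of $Z_{ij}$, $A$, and the coins used for $A$.
\end{enumerate}
\end{definition}

The functions in this definition may be nonlinear and arbitrarily expensive. Algorithm~\ref{alg:seed} has entrywise decoding, with $Z_{ij}$ consisting of $\kappa_B$ and the $(i,j)$ entries of the returned products. So does the scheme of~\cite{CDS} if the factor $V$ of the mask $UV$ on $A$ is included in the upload.

\begin{theorem}\label{thm:converse}
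Let the entries of $A$ be i.i.d.\ with a nonconstant distribution on $\{0,\ldots,H\}$, and let $C$ be its fourth central moment divided by its squared variance. If $q>(t+1)H$ is prime, then every protocol over $\F$ with entrywise decoding from $t$ bits satisfies
\[
\rh(A;X)^2\ge\frac1{t+1}-\frac Cn.
\]
\end{theorem}

For comparison, suppose the user places $A$ at a secret uniform position in a list with $s-1$ independent decoys of the same distribution. This gives $\rh(A;X)^2=1/s$ with $t=s\lceil\log_2q\rceil$. Under the hypotheses of Theorem~\ref{thm:converse} and for $t=o(n)$, decoys are therefore optimal up to a factor $O(\log q)$ in the squared correlation. In particular, for i.i.d.\ bits, $t=n^{o(1)}$ permits negligible correlation modulo any fixed prime, and forces correlation $n^{-o(1)}$ modulo any prime larger than $n$. We leave open whether protocols outside Definition~\ref{def:entrywise} can do better for integer products.

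\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
Put $\gamma=\max_{c\ne0}\sum_a\sqrt{P(a)P(a+c)}$. No nonzero translation preserves $P$, so $\gamma<1$ by the equality case of Cauchy--Schwarz. Let $P_A$ be the distribution of $A$, and let $\hat A$ maximize $P_A$ over $X-\cR$. Then $\hat A=A+E$ for some $E\in\cR-\cR$ with $P_A(A+E)\ge P_A(A)$. For a fixed $E$ with at least $j$ nonzero entries, this inequality holds with probability at most $\E\sqrt{P_A(A+E)/P_A(A)}\le\gamma^j$. Hence $\hat A$ has at least $j$ wrong entries with probability at most $\min\{1,|\cR|^2\gamma^j\}$. Summing over $j\ge1$ proves the first claim.

Some entry $(i,j)$ is therefore wrong with probability $\delta=O((1+\log|\cR|)/n^2)$. Choose $a$ with $0<P(a)<1$ and let $f=\one\{A_{ij}=a\}$. The estimate $\one\{\hat A_{ij}=a\}$ has mean-square error at most $\delta$, so $\Var(\E[f\mid X])\ge\Var(f)-\delta$. This gives $\rh(A;X)\ge\rh(A;X)^2\ge1-\delta/\Var(f)$.
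\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Substituting $z=\kappa_A$ gives $\sum_\alpha X_\alpha\kappa_A^\alpha=\phi(w_A)=A$, and the same holds for $B$. The output is therefore $AB$. The upload takes $O(mk)$ field operations and decoding takes $O(n^2K^2)$.

Write $w=(w_A,w_B)$, $\kappa=(\kappa_A,\kappa_B)$, $G=\operatorname{diag}(G_A,G_B)$, and $x=w+G\kappa$, so that the view is $(G,x)$. The inputs are a function of $w$, so it suffices to bound $\rh(w;\cT)$. Let $h\le\Lambda$ be the density of $w$ with respect to the uniform distribution, and note that $\Lambda\ge1$. For a function $g$ on $\F^{2m}$, put
\[
\overline g(G,x)=\E_z\,g(x-Gz),\qquad z=(z_A,z_B)\text{ uniform in }\F^k\times\F^k.
\]
Let $\E_0$ denote expectation when $G_A,G_B,x$ are uniform and independent. The view has density $\overline h$ with respect to this distribution. Fix $f$ with $\E f(w)=0$ and $\E f(w)^2\le1$. By Bayes' rule, $\Phi=\E[f(w)\mid\cT]$ equals $\overline{hf}/\,\overline h$. We bound $\E\Phi^2$ separately on the events $\overline h\ge1/2$ and $\overline h<1/2$.

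The function $g=hf$ satisfies $\E_0g(x)=0$ and $\E_0g(x)^2\le\Lambda$. If $z_A\ne z'_A$ and $z_B\ne z'_B$, then $x-Gz$ and $x-Gz'$ are independent and uniform under $\E_0$, so $\E_0[g(x-Gz)g(x-Gz')]=0$. The other pairs $(z,z')$ form a fraction at most $2q^{-k}$, and for them this expectation is at most $\Lambda$ by Cauchy--Schwarz. Thus
\begin{equation}\label{eq:heavy}
\E\bigl[\Phi^2\one\{\overline h\ge1/2\}\bigr]\le2\,\E_0\,\overline g^{\,2}\le4\Lambda q^{-k}.
\end{equation}

Now condition on any value of $w$. Then $G_A,G_B$ are still uniform, and $\overline h=\E_zh(w+Gz)$. If $z_A,z'_A$ are linearly independent and so are $z_B,z'_B$, then $w+Gz$ and $w+Gz'$ are independent and uniform. In that case $(h(w+Gz)-1)(h(w+Gz')-1)$ has mean zero. The other pairs form a fraction at most $2(q+1)q^{-k}$, and $|h-1|\le\Lambda$ everywhere. Hence $\E[(\overline h-1)^2\mid w]\le2(q+1)\Lambda^2q^{-k}$. Jensen's inequality and Markov's inequality give
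\begin{equation}\label{eq:light}
\E\bigl[\Phi^2\one\{\overline h<1/2\}\bigr]\le\E\bigl[f(w)^2\Pr[\,\overline h<1/2\mid w]\bigr]\le8(q+1)\Lambda^2q^{-k}.
\end{equation}
Adding~\eqref{eq:heavy} and~\eqref{eq:light} and using $8q+12\le q^5$ proves~\eqref{eq:seed}.
\end{proof}

The code in Theorem~\ref{thm:code} is built from one fixed random experiment of low degree. Its outcomes can be grouped to match any distribution without very small masses, with an error that is exponentially small in a parameter $\ell$. The degree is only logarithmic in $\ell$.

\begin{lemma}\label{lem:table}
Let $|\Sigma|\le L$, let $\ell\ge1$ be an integer, and put $d=\lceil\log_q(q\ell L^3)\rceil$ and $\Omega=\F^d\times\F$. There is a map $\psi:\F^{d+2\ell}\to\Omega$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item For each $\omega\in\Omega$, the indicator $\psi_\omega(u)=\one\{\psi(u)=\omega\}$ is a polynomial of degree at most $(q-1)(d+2)$.
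\item For each distribution $P$ on $\Sigma$ whose nonzero masses are at least $L^{-2}$, there is a table $T:\Omega\to\Sigma$ such that, for uniform $u$ and every $\sigma\in\Sigma$,
\[
\Pr[T(\psi(u))=\sigma]\ge(1-q^{-\ell})P(\sigma).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=(\xi,x,y)\in\F^d\times\F^\ell\times\F^\ell$, and call the values of $\xi$ \emph{slots}. For each $\sigma\in\Sigma$ and $1\le j\le\ell$, reserve $q-1$ slots for $\sigma$ and give them level $j$. At most $q\ell L\le q^dL^{-2}$ slots are reserved. Give the remaining slots level zero. Let $j(\xi)$ be the level of $\xi$, put $g_j=\sum_{i\le j}x_iy_i$, and define $\psi(u)=(\xi,g_{j(\xi)})$. For $\omega=(\xi',e)$, we have
\begin{equation}\label{eq:indicator}
\psi_\omega(u)=\bigl(1-(g_{j(\xi')}-e)^{q-1}\bigr)\prod_{i=1}^d\bigl(1-(\xi_i-\xi'_i)^{q-1}\bigr),
\end{equation}
which proves (a).

Given $x$, the value $g_j$ is zero if $x_1=\cdots=x_j=0$ and is uniform otherwise. In a slot $\xi$ of level $j$, the probability of the outcome $(\xi,0)$ therefore exceeds that of $(\xi,1)$ by exactly $q^{-d-j}$.

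Fix $\sigma_0$ in the support of $P$. For each other $\sigma$ in the support, first assign to $\sigma$ the outcome $(\xi,1)$ of every slot reserved for it. These outcomes have some total probability $\mu\le L^{-2}\le P(\sigma)$. Expand
\[
q^d(P(\sigma)-\mu)=I_\sigma+\sum_{j=1}^\ell e_jq^{-j}+\varepsilon,
\]
where $I_\sigma\ge0$ is an integer, $e_j\in\{0,\ldots,q-1\}$, and $0\le\varepsilon<q^{-\ell}$. Assign to $\sigma$ all outcomes of $I_\sigma$ unreserved slots. Then, in $e_j$ of its reserved slots of level $j$, give it $(\xi,0)$ in place of $(\xi,1)$. There are enough unreserved slots for all symbols, because $\sum_{\sigma\ne\sigma_0}I_\sigma\le q^d(1-P(\sigma_0))\le q^d(1-L^{-2})$.

The probability assigned to $\sigma$ is now $P(\sigma)-\varepsilon q^{-d}$. Since $q^{-d}\le L^{-2}\le P(\sigma)$, it lies between $(1-q^{-\ell})P(\sigma)$ and $P(\sigma)$. Assign all remaining outcomes to $\sigma_0$, which receives probability at least $P(\sigma_0)$.
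\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Put $J=\log_2L$, and apply Lemma~\ref{lem:table} with $\Sigma=\F^b$ and $\ell=\lceil\log_q(2n^2)\rceil$. By~\eqref{eq:params}, we have $\ell=O(L)$, $d=O(\log L)$, and $|\Omega|=O(L^4)$. Put $m_0=d+2\ell$.

\smallskip\noindent\emph{Contexts.}
Call a position $v\in\{0,\ldots,N\}$ a \emph{root} if $L$ divides $v$. Any other position $v$ has two \emph{parents} $v-j$ and $v+j$, where $j<L$ is the largest power of two dividing $v$. Equivalently, we repeatedly bisect each interval between consecutive roots, and the parents of a midpoint are the endpoints of its interval. Let $\mathcal A(v)$ consist of $v$ and all its ancestors. It contains at most two roots and at most one midpoint from each of the $J$ rounds of bisection, so $|\mathcal A(v)|\le J+2$.

For a block sequence $s=(s_0,\ldots,s_N)$, define the \emph{context} of $v$ to be $c_v(s)=*$ if $v$ is a root, and $c_v(s)=(j,s_{v-j},s_{v+j})$ otherwise. There are at most $1+JL^2$ possible contexts.

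\smallskip\noindent\emph{Encoder.}
Let the input have blocks $s$. For each context $c$ that occurs, let $n_c(\sigma)$ count the positions with context $c$ and block $\sigma$. Consider the distributions supported on $\{\sigma:n_c(\sigma)>0\}$ that give mass at least $L^{-2}$ to each element of this set. Such distributions exist because $|\Sigma|\le L$. Let $\hat p_c$ be the one that maximizes $\prod_\sigma\hat p_c(\sigma)^{n_c(\sigma)}$. By the Karush--Kuhn--Tucker conditions, $\hat p_c(\sigma)=\max\{L^{-2},\lambda_cn_c(\sigma)\}$ on its support, where $\lambda_c$ is a normalizing constant that can be found by sorting the counts. Let $T_c$ be the table that Lemma~\ref{lem:table} gives for $\hat p_c$, with all choices made by a fixed rule. Let $Q_c$ be the distribution of $T_c(\psi(u))$ for uniform $u$.

The seed consists of a header and a body. The header contains the tail of the input and the field elements $\tau_{c,\omega,\sigma}=\one\{T_c(\omega)=\sigma\}$ for all $c,\omega,\sigma$, with zeros for contexts that do not occur. It is a deterministic function of the input and has a fixed length $m_1=L^{O(1)}$. The body contains one vector $u_v\in\F^{m_0}$ for each position $v$. These vectors are drawn independently and uniformly subject to
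\begin{equation}\label{eq:fiber}
T_{c_v(s)}(\psi(u_v))=s_v.
\end{equation}
The total length is $m=m_1+(N+1)m_0$.

A uniform $u_v$ satisfies~\eqref{eq:fiber} with probability $Q_{c_v(s)}(s_v)\ge L^{-2}/2$, so rejection sampling needs at most $2L^2$ trials per position in expectation. The counts and tables involve only integers of $O(\log n)=O(L)$ bits. The expected cost is therefore $n^2L^{O(1)}$ on every input.

\smallskip\noindent\emph{Decoder.}
The decoder copies the tail from the header and outputs as block $v$ the vector
\begin{equation}\label{eq:decoder}
\sum_{s'\in\Sigma^{\mathcal A(v)}}s'_v\prod_{i\in\mathcal A(v)}\ \sum_{\omega\in\Omega}\tau_{c_i(s'),\omega,s'_i}\,\psi_\omega(u_i)\ \in\F^b.
\end{equation}
The contexts $c_i(s')$ are defined because $\mathcal A(v)$ contains the parents of its elements. We regard both the $\tau$'s and the $u$'s as variables, so~\eqref{eq:decoder} is a fixed polynomial map that depends on neither the input nor its distribution. Its degree is at most
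\[
D=(J+2)\bigl(1+(q-1)(d+2)\bigr)=O(\log^2L).
\]
The outer sum has at most $L^{J+2}$ terms, so~\eqref{eq:indicator} and~\eqref{eq:decoder} give the required formula.

Consider a seed produced from an input with blocks $s$. If $s'$ agrees with $s$ on $\mathcal A(v)$, every factor of the product in~\eqref{eq:decoder} equals one, by~\eqref{eq:fiber}. Otherwise, there is an $i\in\mathcal A(v)$ with $s'_i\ne s_i$ such that $s'$ and $s$ agree on the parents of $i$, if it has any. Then $c_i(s')=c_i(s)$, and the factor for $i$ is zero. Hence~\eqref{eq:decoder} equals $s_v$.

\smallskip\noindent\emph{Flatness.}
Let the distribution of $A$ be $(b,L)$-regular. Put $p_*=\pi$, and whenever $W^{2j}(\sigma',\sigma'')>0$ put
\[
p_{(j,\sigma',\sigma'')}(\sigma)=\frac{W^j(\sigma',\sigma)\,W^j(\sigma,\sigma'')}{W^{2j}(\sigma',\sigma'')}.
\]
These are probability distributions, and their nonzero masses are at least $L^{-2}$ by Definition~\ref{def:regular}(i). Fix a matrix $a$ of positive probability, let $s$ be its blocks, and write $c_v=c_v(s)$. Telescoping over the rounds of bisection gives
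\[
\prod_{v=1}^NW(s_{v-1},s_v)=\prod_{\text{roots }v>0}W^L(s_{v-L},s_v)\prod_{\text{nonroots }v}p_{c_v}(s_v).
\]
We have $\Pr[S_0=s_0]\le1\le L\pi(s_0)$ and $(1+n^{-2})^{N/L}\le3$. Definition~\ref{def:regular}(ii) then gives the first inequality in
\begin{equation}\label{eq:dominate}
\Pr[A=a]\le3L\prod_{v=0}^Np_{c_v}(s_v)\le3L\prod_{v=0}^N\hat p_{c_v}(s_v)\le6L\prod_{v=0}^NQ_{c_v}(s_v).
\end{equation}
For the second, restrict $p_c$ to the blocks observed in context $c$ and normalize it. All these blocks have positive mass under $p_c$, and normalizing does not decrease their masses. The result is thus one of the distributions over which $\hat p_c$ maximizes. The third inequality follows from Lemma~\ref{lem:table}(b), since $(1-q^{-\ell})^{N+1}\ge1-n^2q^{-\ell}\ge1/2$.

A seed $w$ can arise only from the input $a=\phi(w)$. If it does arise, then by~\eqref{eq:dominate} its probability is
\[
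\Pr[A=a]\prod_{v=0}^N\frac1{q^{m_0}Q_{c_v}(s_v)}\le6L\,q^{-(N+1)m_0}=6L\,q^{m_1}q^{-m}.
\]
The seed is therefore $\Lambda_0$-flat with $\Lambda_0=6Lq^{m_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ be the least power of two that is at least $(\log_2n)^2$, and let $b=\lceil\sqrt{\log_2L}\,\rceil$. Then~\eqref{eq:params} holds for all large $n$. Run Algorithm~\ref{alg:seed} with the code of Theorem~\ref{thm:code} and
\[
k=4r+4\lceil\log_q\Lambda_0\rceil+5=4r+(\log n)^{O(1)}.
\]
We have $D=O((\log\log n)^2)$ and $K\le(k+1)^D$, so Theorems~\ref{thm:seed} and~\ref{thm:code} give the user's cost and the number of matrix products. The server finds the coefficients $X_\alpha,Y_\beta$ by evaluating the formulas for $\phi$ on polynomials in $z$. Every intermediate polynomial has degree at most $D$, and hence at most $K$ terms. This proves (a).

For (b), we first show that a fixed source of order $\nu$ is $(b,L)$-regular for large $n$. Let $V$ and $\mu$ be the transition matrix and stationary distribution of its chain of windows. The rows of $V^j$ converge geometrically to the positive vector $\mu$. There are therefore constants $\eta>0$, $C_0$, and $\gamma<1$ such that all entries of $\mu$ and all nonzero entries of all powers of $V$ are at least $\eta$, and $V^j(x,y)\le(1+C_0\gamma^j)\mu(y)$ for all $j,x,y$.

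For large $n$ we have $b\ge\nu$, and the blocks form a time-homogeneous Markov chain. Take as its state set $\Sigma_0$ the blocks whose successive windows form a path of positive probability under $V$. For $s\in\Sigma_0$, let $s^-$ and $s^+$ be its first and last windows, and let $\theta(s)\ge\eta^{b-\nu}$ be the product of the transition probabilities along that path. Then
\[
W^j(s,s')=V^{(j-1)b+\nu}\bigl(s^+,(s')^-\bigr)\,\theta(s'),
\]
and we take $\pi(s')=\mu((s')^-)\,\theta(s')$. The nonzero values of these expressions are at least $\eta^b$. This is at least $1/L$ for large $n$, because $b=o(\log L)$. Moreover, $W^L(s,s')/\pi(s')\le1+C_0\gamma^L\le1+n^{-2}$ for large $n$, because $L\ge(\log_2n)^2$. Both conditions of Definition~\ref{def:regular} hold.

Choose $n_0$ so that $P_1$ and $P_2$ are regular for $n\ge n_0$. Under $P_1\times P_2$, the two seeds are independent and each is $\Lambda_0$-flat. If the input distribution is at most $q^r(P_1\times P_2)$ pointwise, then the probability of each pair of seeds grows by a factor of at most $q^r$. The pair is thus $q^r\Lambda_0^2$-flat, and~\eqref{eq:seed} gives $\rh((A,B);\cT)^2\le q^{2r}\Lambda_0^4q^{5-k}\le q^{-2r}$.
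\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Regard the first row of $A$ as an integer vector, and fix an upload $x$ of positive probability. We claim that the first rows compatible with $X=x$ span a real vector space of dimension at most $t$.

Suppose instead that $a_1,\ldots,a_{t+1}$ are compatible with $x$ and linearly independent over $\mathbb R$. For each $a_i$, fix a matrix with first row $a_i$ and coins that produce the upload $x$. Choose $t+1$ coordinates on which these rows form a nonsingular matrix. For each of the $2^{t+1}$ vectors $v\in\{0,1\}^n$ supported on these coordinates, fix a matrix $B$ with first column $v$ and coins for it. Together with $x$, they determine a string $Z_{11}\in\{0,1\}^t$. Two distinct vectors $v,v'$ must give the same string. By Definition~\ref{def:entrywise}(ii), $\langle a_i,v\rangle\equiv\langle a_i,v'\rangle\pmod q$ for every $i$. Both sides lie between $0$ and $(t+1)H<q$, so they are equal as integers. This contradicts nonsingularity and proves the claim.

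Let $y\in\mathbb R^n$ be the first row of $A$, centered and scaled so that its entries have mean zero and variance one. Centering adds at most one dimension, so $\Gamma=\E[yy^T\mid X]$ always has rank at most $t+1$. Cauchy--Schwarz applied to its eigenvalues gives $\sum_{i,j}\Gamma_{ij}^2\ge(\tr\Gamma)^2/(t+1)$. Since $\E\tr\Gamma=n$, it follows that $\sum_{i,j}\E\Gamma_{ij}^2\ge n^2/(t+1)$.

For $i\ne j$, the function $y_iy_j$ of $A$ has mean zero and variance one, so $\E\Gamma_{ij}^2\le\rh(A;X)^2$. On the diagonal, $\E\Gamma_{ii}^2\le\E y_i^4=C$. Hence $n^2/(t+1)\le n^2\rh(A;X)^2+Cn$, as required.
\end{proof}

\end{document}
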